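# The residual test for randomized block Krylov iteration: A two-thirds law for the worst-case stopping time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tropp and Webber propose to stop randomized block Krylov iteration (RBKI) and its Nyström variant (NysBKI) once the leading $r$ singular triplets have small residuals. We determine how long this can take in exact arithmetic. Consider a matrix with $N$ columns, a Gaussian starting block of size $k\ge r$, and a relative tolerance $\varepsilon$, and put $L=\log(N/k)$. For fixed $r$, large $L$, and $(k/N)^{1/5}\le\varepsilon\le1$, the worst-case expected number of multiplications is
$$\Theta\bigl(\min\{\varepsilon^{-2},\,(L/\varepsilon)^{2/3}\}\bigr).$$
Thus the $\varepsilon^{-1/2}$ rate of the gapless error bounds does not extend to the stopped algorithms. When $k=r=1$, $L\to\infty$, $\varepsilon^2L\to0$, and $\log(1/\varepsilon)=o(L)$, we also find the leading constants. The worst case for NysBKI is $(1+o(1))(3L/(16\varepsilon))^{2/3}$ multiplications, and the worst case for RBKI is asymptotically twice as large.

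## 1. Motivation

The cost of an iterative algorithm is set by the step at which it stops. An error bound identifies a step at which the answer is good, but the algorithm continues until a computable test says so.

For randomized low-rank approximation, the error bounds are well developed. Tropp and Webber [TW23, Thm. 9.1] prove that the logarithm of the error ratio decays like $m^{-2}$ after $m$ multiplications of RBKI, with no assumption on singular value gaps. The corresponding rate for randomized subspace iteration (RSI) is $m^{-1}$. For positive-semidefinite (psd) matrices, their bound for NysBKI saves a further factor of $\sqrt2$ in the number of multiplications.

The same paper advises choosing $m$ adaptively, and it supplies pseudocode that stops when the leading singular triplets have small residuals [TW23, Sec. 6.2, Algs. A.1–A.2]. This is the customary test for Lanczos methods, and it certifies a small backward error. The paper does not bound the running time of these algorithms, so we ask:

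> Do the gapless convergence rates carry over to the number of multiplications needed to pass the residual test?

They do not. The exponent of $1/\varepsilon$ changes from $1/2$ to $2/3$, and the worst-case advantage of the Nyström method changes as well.

## 2. Residual stopping: Overview

This section defines the stopping time and summarizes the results.

### 2.1. Framework

Let $A$ be a real matrix with $N$ columns and rank at least $r$. Let $\Omega\in\mathbb R^{N\times k}$ have independent standard normal entries, where $1\le r\le k\le N$. Define
$$\mathcal K_i=\mathcal K_i(A)=\operatorname{range}\begin{bmatrix}A\Omega&(AA^*)A\Omega&\cdots&(AA^*)^{i-1}A\Omega\end{bmatrix}.$$
At step $m\ge2$, that is, after $m$ multiplications, RBKI holds the approximation $\hat A_m$ given by
$$\hat A_{2i}=\Pi_{\mathcal K_i}A,\qquad \hat A_{2i+1}=A\,\Pi_{A^*\mathcal K_i}.\tag{RBKI}$$
When $A$ is psd and $B=A^{1/2}$, step $m\ge1$ of NysBKI gives
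$$\hat A_m=B\,\Pi_{\mathcal K_m(B)}\,B.\tag{NysBKI}$$
We assume exact arithmetic, so we omit the stabilizing shift.

A *triplet* $(u,\sigma,v)$ is a singular triplet of $\hat A_m$ with $\sigma>0$. Its residual, as defined in [TW23, Sec. 6.2], is
$$\operatorname{res}=\bigl(\|(A-\hat A_m)^*u\|^2+\|(A-\hat A_m)v\|^2\bigr)^{1/2}.\tag{2.1}$$
The *stopping time* $\tau$ is the first step at which each of the $r$ leading triplets has $\operatorname{res}\le\varepsilon\|A\|$. Evaluating the last test costs one additional multiplication.

We use (2.1) for both algorithms. For NysBKI its two terms are equal, and testing only one of them rescales $\varepsilon$ by $\sqrt2$.

### 2.2. Theoretical analysis

Let $\mathsf T$ be the supremum of $\mathbb E\tau$ over admissible matrices with $N$ columns, and let $L=\log(N/k)$. For fixed $r$, large $L$, and $e^{-L/5}\le\varepsilon\le1$, Theorems 4.1 and 5.1 show that both algorithms satisfy
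$$\mathsf T\asymp\min\{\varepsilon^{-2},\,(L/\varepsilon)^{2/3}\}.$$
The lower bound comes from an explicit diagonal matrix. On this matrix, *every* triplet fails the test at *every* step until the stated time.

The exponent $2/3$ also occurs without an adversary. On a sufficiently large square Gaussian matrix with $k$ fixed, RBKI stops after about $(\pi/\varepsilon)^{2/3}$ steps when $\varepsilon$ is small (Proposition 7.1).

The delay comes from the way the triplets are extracted. For fixed $r$, a Chebyshev filter applied to the same data passes the same test after $O(\varepsilon^{-1/2}\log(N/\varepsilon))$ steps with high probability (Proposition 7.2).

### 2.3. Positive-semidefinite matrices

Take $r=1$, and let $L\to\infty$ with $\varepsilon^2L\to0$ and $\log(1/\varepsilon)=o(L)$. For block size one, Theorem 6.1 gives
$$\mathsf T_{\rm NysBKI}\sim\Bigl(\frac{3L}{16\varepsilon}\Bigr)^{2/3},\qquad \mathsf T_{\rm RBKI}\sim2\Bigl(\frac{3L}{16\varepsilon}\Bigr)^{2/3}.$$
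For other block sizes, we determine each constant within a factor of $2^{1/3}\approx1.26$. The ratio of the worst-case costs is therefore at least $2^{2/3}-o(1)$ for every block size. This exceeds the factor $\sqrt2$ in the error bounds.

### 2.4. Plan for the paper

Section 3 reviews earlier work. Sections 4 and 5 prove the upper and lower bounds, and Section 6 computes the constants. Section 7 makes three comparisons, and Section 8 concludes.

### 2.5. Notation

The norm $\|\cdot\|$ is Euclidean or spectral, and $\Pi$ denotes an orthogonal projection. The Chebyshev polynomials of the first and second kinds are $T_n$ and $U_n$. The letters $c,C,L_0$ denote positive absolute constants.

After appending zero rows if necessary, write $A=\sum_{p\le N}\sigma_pu_pv_p^*$ with $\sigma_1\ge\sigma_2\ge\cdots$. Split $[v_1\,\cdots\,v_N]^*\Omega$ into its first $r$ rows $\Omega_1$ and its remaining rows $\Omega_2$. We measure the quality of the starting block by
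$$\kappa=\|\Omega_2\Omega_1^\dagger\|,\qquad \ell=\operatorname{arsinh}\kappa .$$

## 3. History

### 3.1. Gapless error bounds

Kuczyński and Woźniakowski [KW92] proved the rate $\log^2N/m^2$ for estimating the largest eigenvalue from a random start. Musco and Musco [MM15] obtained the corresponding result for low-rank approximation, and [TW23] made the constants explicit.

Lower bounds appear in [SER18, Urs21, BN23, ZWZ+26]. They concern eigenvalue or approximation error, and they do not address the residual test. From [Urs21, BN23] we borrow the use of large multiplicities to control the spectral measure of a random starting vector.

### 3.2. Residual bounds

Scott [Sco79] showed that a specially chosen starting vector can delay the convergence of Lanczos. Kuczyński [Kuc86] studied residuals for worst-case starting vectors. In that setting Ritz vectors can need order $\varepsilon^{-2}$ steps, while residual minimization needs order $\varepsilon^{-1}$. The $\varepsilon^{-2}$ branch of our result goes back to that work.

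The closest predecessor for random starts is the paper of Leyk and Woźniakowski [LW98]. It gives spectrum-independent upper bounds on the residuals of Lanczos and polynomial methods at a fixed step. Our account of [Kuc86, LW98] is from memory, and no proof below depends on them. For linear systems, Dereziński, Nakatsukasa, and Rebrova [DNR26] recently proved backward-error rates that are independent of conditioning.

To our knowledge, the stopping law $(L/\varepsilon)^{2/3}$, its lower bound for Gaussian blocks, and its leading constants are new. We credit individual tools where they are used.

## 4. Analysis of the residual test

We begin with an upper bound that holds for every spectrum.

**Theorem 4.1 (Stopping time, upper bound).** *Let $\operatorname{rank}A\ge r$, $k\ge r$, and $\varepsilon>0$. Almost surely, RBKI satisfies*
$$\tau\le2+2\min\bigl\{r\varepsilon^{-2},\ r^{1/3}(\ell/\varepsilon)^{2/3}\bigr\}.\tag{4.1}$$
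*If $A$ is psd, NysBKI satisfies the same bound. The bound also holds for $\mathbb E\tau$ with $\ell$ replaced by $\mathbb E\ell$. Moreover, $\mathbb E\ell\le L/2+C\log(2r)$, and for $k\ge r+2$,*
$$\mathbb E\ell\le\tfrac12\log\Bigl(4+\frac{4rN}{k-r-1}\Bigr).$$

Each failed test forces the singular value estimates to increase, and after $n$ steps they have only $O(n^{-2})$ room left. The same two-phase reasoning is used to bound gradient norms in convex optimization [Nes12].

### 4.1. Deterministic analysis

**Lemma 4.2 (Residual formulas).**

1. *An RBKI triplet at step $2i$ has $u\in\mathcal K_i$, $A^*u=\sigma v$, and $\operatorname{res}=\|f\|$. Here $f=Av-\sigma u$ lies in $\mathcal K_{i+1}$ and is orthogonal to $\mathcal K_i$.*
2. *An RBKI triplet at step $2i+1$ has $v\in A^*\mathcal K_i$, $Av=\sigma u$, and $\operatorname{res}=\|f\|$. Here $f=A^*u-\sigma v$ is orthogonal to $A^*\mathcal K_i$.*
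3. *The NysBKI triplets at step $i$ are $(v,\sigma^2,v)$, where $(u,\sigma,v)$ is an RBKI triplet for $B=A^{1/2}$ at step $2i$. The residual is $\sqrt2\,\|Bf\|$, where $f=Bv-\sigma u$.*

*Proof.* In part 1, $A-\hat A_{2i}=(I-\Pi_{\mathcal K_i})A$. The transpose of this matrix annihilates $u$, and the matrix maps $v$ to $f$. Part 2 is the transposed calculation. For part 3, write $\Pi=\Pi_{\mathcal K_i(B)}$. Then $\hat A_i=(\Pi B)^*(\Pi B)$ and $(A-\hat A_i)v=B(I-\Pi)Bv=Bf$. ∎

**Lemma 4.3 (Residuals force progress).** *For RBKI, set $E_m=\sum_{l\le r}\sigma_l(\hat A_m)^2$. Then $E_{m+1}-E_m$ is at least the sum of the squared residuals of the $r$ leading triplets at step $m$.*

*Proof.* Let $m=2i$. Each triplet has $v\in A^*\mathcal K_i$, so
$$\|\hat A_{m+1}v\|^2=\|Av\|^2=\sigma^2+\operatorname{res}^2.$$
Sum over the $r$ orthonormal vectors $v$, and apply Ky Fan's maximum principle. For $m=2i+1$, use $u\in\mathcal K_{i+1}$ and $\|\hat A_{m+1}^*u\|$ instead. ∎

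**Lemma 4.4 (Remaining room).** *If $\|A\|=1$ and $n\ge2$ is even, RBKI satisfies $\sigma_l(\hat A_n)\ge\sigma_l/\cosh(\ell/n)$ for $l\le r$. In particular, $\sigma_l^2-\sigma_l(\hat A_n)^2\le\ell^2/n^2$.*

*Proof.* This is the usual Chebyshev argument. Set $t=\sigma_l/\cosh(\ell/n)$. For $c\in\mathbb R^r$ supported on the first $l$ coordinates, put
$$z=\begin{bmatrix}c\\ \Omega_2\Omega_1^\dagger c\end{bmatrix},\qquad y=\sum_pU_{n-1}(\sigma_p/t)\,z_p\,u_p.$$
Since $U_{n-1}$ is odd, $y\in\mathcal K_{n/2}$. The map $c\mapsto y$ is injective. The identity $(x^2-1)U_{n-1}^2=T_n^2-1$ gives
$$y^*(AA^*-t^2I)y=t^2\sum_p\bigl(T_n(\sigma_p/t)^2-1\bigr)z_p^2\ge t^2(\sinh^2\ell-\kappa^2)\|c\|^2=0.$$
The minimax principle yields $\sigma_l(\hat A_n)\ge t$. Finally, $\sigma_l^2-t^2\le\tanh^2(\ell/n)\le\ell^2/n^2$. ∎

### 4.2. Proof of Theorem 4.1

Normalize $\|A\|=1$. Each failed RBKI test increases $E_m$ by at least $\varepsilon^2$, while $E_m\le\sum_{l\le r}\sigma_l^2\le r$. Therefore $\tau\le2+r\varepsilon^{-2}$. By Lemma 4.4, we also have
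$$\tau\le n+\frac{r\ell^2}{n^2\varepsilon^2}\qquad\text{for every even }n\ge2.\tag{4.2}$$

For NysBKI, consider RBKI on $B$. A failed test at step $i$ gives $\|f\|^2\ge\varepsilon^2/2$ for some leading triplet, so $E_{2i+2}\ge E_{2i}+\varepsilon^2/2$. Hence $\tau\le1+2r\varepsilon^{-2}$ and $\tau\le n+r\ell^2/(2n^2\varepsilon^2)$, which implies (4.2).

Take $n$ to be the least even integer exceeding $x=(2r\ell^2/\varepsilon^2)^{1/3}$. Then (4.2) gives $\tau\le2+3x/2$, which proves (4.1). The version in expectation follows from concavity.

It remains to bound $\ell$. Put $q=k-r+1\ge k/r$. Each column of $\Omega_2\Omega_1^\dagger$ has squared norm distributed as a ratio $\chi^2_{N-r}/\chi^2_q$. For $x\ge1$, the Markov and Chernoff inequalities give
$$\mathbb P\{\chi^2_{N-r}>Ne^x\}\le e^{-x},\qquad\mathbb P\{\chi_q^2<qe^{-x}\}\le e^{(1-x)/2}.$$
A union bound over the columns, together with $\ell\le\log(1+2\kappa)$, yields
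$$\mathbb P\{\ell>L/2+\log(3r)+x\}\le3re^{-x/2}.\tag{4.3}$$
Integrating gives the first bound on $\mathbb E\ell$. For the second, combine $\ell\le\frac12\log(4+4\kappa^2)$, Jensen's inequality, and $\mathbb E\kappa^2\le rN/(k-r-1)$. ∎

## 5. Analysis of a hard example

The next theorem shows that Theorem 4.1 has the correct order for each fixed $r$.

**Theorem 5.1 (Stopping time, lower bound).** *Assume $L\ge L_0$ and $e^{-L/5}\le\varepsilon\le1$. There is a diagonal psd matrix $B\in\mathbb R^{N\times N}$ of rank at least $k$ with the following property. With probability at least $1-e^{-L/3}$, for every $r\le k$, both RBKI applied to $B$ and NysBKI applied to $B^2$ satisfy*
$$\tau\ge\tfrac1{60}\min\{\varepsilon^{-2},\,(L/\varepsilon)^{2/3}\}-2.$$

Section 5.1 introduces a tridiagonal matrix on which no Ritz vector converges. Section 5.2 chooses multiplicities so that a Gaussian block reproduces this matrix. Section 5.3 selects the parameters.

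### 5.1. A slowly growing Jacobi matrix

Fix an even integer $M\ge4$ and a number $h>0$ with $4hM\le\frac12$. Let $J$ be the $M\times M$ symmetric tridiagonal matrix with zero diagonal and off-diagonal entries
$$b_i=\sqrt{\tfrac14-h(M-i)},\qquad1\le i<M.$$
Up to scaling, these are recurrence coefficients of associated Hermite polynomials [AW84]. We have $\frac18\le b_i^2\le\frac14$ and $\|J\|\le1$. Set $b_0=b_M=0$.

The matrix $J$ also acts on sequences $c=(c_1,\dots,c_M)$ with $c_i\in\mathbb R^k$. We pair it with a skew-symmetric operator $D$ of norm at most one:
$$(Jc)_i=b_{i-1}c_{i-1}+b_ic_{i+1},\qquad(Dc)_i=b_{i-1}c_{i-1}-b_ic_{i+1}.$$
Whenever $c_M=0$, every real $\sigma$ satisfies
$$\langle(J-\sigma)c,\,Dc\rangle=\sum_{i<M}(b_i^2-b_{i-1}^2)\|c_i\|^2\ge h\|c\|^2.\tag{5.1}$$
This commutator identity is familiar from the spectral theory of Jacobi matrices [Dom80]. Because it holds for every $\sigma$, we will not need any eigenvalue separation.

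The eigenvalues of $J$ are simple and nonzero, and they form pairs $\pm x_p$ with $0<x_p\le1$ and $1\le p\le M/2$. The unit eigenvectors $q_{\pm p}$ have the same squared first entry, which we call $w_p$.

**Lemma 5.2 (Spectral weights).** *We have $\sum_pw_p/x_p^2\le2M$ and*
$$\max_p\frac1{w_p}\le M^3e^{F},\qquad\text{where }F=\frac{8\sqrt h\,M^{3/2}}{3(1-4hM)}.$$

The proof is in Appendix A.

### 5.2. Realization with a Gaussian block

For a matrix $A$, define
$$H=\begin{bmatrix}0&A\\A^*&0\end{bmatrix},\qquad G=\begin{bmatrix}A\Omega\\0\end{bmatrix},\qquad\mathcal S_m=\operatorname{range}\begin{bmatrix}G&\cdots&H^{m-1}G\end{bmatrix}.$$
Then $\mathcal S_m=\mathcal K_{\lceil m/2\rceil}\oplus A^*\mathcal K_{\lfloor m/2\rfloor}$. By Lemma 4.2, an RBKI triplet at step $m$ gives a unit vector $z=(u;v)/\sqrt2$ such that
$$z\in\mathcal S_m,\qquad(H-\sigma)z\perp\mathcal S_m,\qquad\operatorname{res}=\sqrt2\,\|(H-\sigma)z\|.\tag{5.2}$$
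If the matrix is psd and $m$ is even, the corresponding NysBKI residual for its square is $2\|H(H-\sigma)z\|$.

**Proposition 5.3 (No triplet converges).** *Let $M,h$ be as in Section 5.1. Assume $L\ge L_0$, $M\le e^{L/6}$, and*
$$CL^3M^4h^{-1}e^F\le e^L.\tag{5.3}$$
*There is a diagonal psd matrix $B\in\mathbb R^{N\times N}$ with $\|B\|\le1$ and rank at least $k$ such that, with probability at least $1-e^{-L/3}$,*
$$\operatorname{res}\ge(1-3/L)\sqrt{2h(1-4hM)}.\tag{5.4}$$
*This holds simultaneously for all RBKI triplets of $B$ through step $M-2$ and all NysBKI triplets of $B^2$ through step $M/2-1$.*

*Proof.* **Construction.** Put $\delta=\sqrt h/L\le1/(2L)$ and $n=C'kL/(\delta^2\min_pw_p)$, where $C'$ is a large absolute constant. Give $B$ the diagonal entry $x_p$ with multiplicity
$$n_p=\lceil nw_p/x_p^2\rceil\ge C'kL/\delta^2.$$
Lemma 5.2 and (5.3) give $\sum_pn_p\le3nM\le N$, provided that $C\ge3C'$. Set the remaining diagonal entries to zero.

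Let $\Omega^{(p)}$ contain the $n_p$ rows of $\Omega$ associated with $x_p$. Except with probability $2e^{-L/2}$, its singular values lie within $\sqrt k+\sqrt L$ of $\sqrt{n_p}$ [DS01, Thm. II.13]. Therefore, except with probability $Me^{-L/2}\le e^{-L/3}$,
$$\Gamma_p=\frac{x_p^2}{nw_p}\,\Omega^{(p)*}\Omega^{(p)}\quad\text{satisfies}\quad\|\Gamma_p-I\|\le\delta\quad\text{for all }p.$$
We work on this event.

**Change of basis.** Form $H$ and $G$ from $B$. For every polynomial $\phi$,
$$G^*\phi(H)G=\frac n2\sum_pw_p\bigl(\phi(x_p)+\phi(-x_p)\bigr)\Gamma_p.\tag{5.5}$$
Let $\pi_i$ be the polynomial of degree $i$ with $\pi_i(J)e_1=e_{i+1}$, and define
$$\Phi c=\sqrt{2/n}\,\sum_{i=1}^M\pi_{i-1}(H)\,Gc_i.$$
By (5.5), the characteristic polynomial of $J$, evaluated at $H$, annihilates $G$. The three-term recurrence then gives $H\Phi=\Phi J$.

The entries of $q_{\pm p}$ are $\sqrt{w_p}\,\pi_{i-1}(\pm x_p)$, so (5.5) also gives
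$$\Gamma:=\Phi^*\Phi=\sum_{p,\pm}q_{\pm p}q_{\pm p}^*\otimes\Gamma_p,\qquad\|\Gamma-I\|\le\delta.$$
In particular, $\|\Phi g\|/\|\Phi c\|\ge(1-\delta)\|g\|/\|c\|$ for all $g$ and all $c\ne0$.

**RBKI residuals.** Take a triplet at step $m\le M-2$, and write $z=\Phi c$ with $c$ supported on the first $m$ blocks. Set $g=(J-\sigma)c$, and let $P$ project onto the first $m$ blocks. The orthogonality in (5.2) says that $P\Gamma g=0$. Hence
$$\|Pg\|\le\delta\|g\|.$$
Beyond block $m$, the vectors $g$ and $Dc$ agree: both equal $b_mc_m$ in block $m+1$ and vanish afterward. Thus (5.1) implies
$$h\|c\|^2\le\|g\|^2+\delta\|g\|\|c\|,\qquad\text{so}\qquad\|g\|\ge(\sqrt h-\delta/2)\|c\|.$$
It follows that $\operatorname{res}\ge\sqrt2(1-\delta)(\sqrt h-\delta/2)$, which implies (5.4).

**NysBKI residuals.** The vector $g-Pg$ is supported on block $m+1$. Since $\sqrt2\,b_1\ge\frac12$,
$$\|Jg\|\ge\sqrt{b_m^2+b_{m+1}^2}\,(1-\delta)\|g\|-\delta\|g\|\ge\sqrt2\,b_1(1-3\delta)\|g\|.$$
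The residual $2\|\Phi Jg\|/\|\Phi c\|$ is therefore at least
$$2b_1\sqrt{2h}\,(1-\delta)(1-3\delta)\bigl(1-\tfrac1{2L}\bigr).$$
Use $2b_1\ge\sqrt{1-4hM}$ to reach (5.4). ∎

### 5.3. Proof of Theorem 5.1

Let $X=\min\{\varepsilon^{-2},(L/\varepsilon)^{2/3}\}$. The claim is trivial when $X<120$. Otherwise, set $h=2\varepsilon^2$ and let $M\ge4$ be the largest even integer not exceeding $X/30$. Then $4hM\le\frac12$, and
$$F\le\frac{16\sqrt2}{3\cdot30^{3/2}}\,L\le\frac L{20},\qquad M^4h^{-1}\le L^{8/3}\varepsilon^{-14/3}\le L^{8/3}e^{14L/15}.$$
Since $\frac1{20}+\frac{14}{15}<1$, condition (5.3) holds for large $L$. So does $M\le L^{2/3}e^{2L/15}\le e^{L/6}$.

The right side of (5.4) is at least $(1-3/L)\sqrt2\,\varepsilon>\varepsilon$, and both input matrices have norm at most one. Consequently, $\tau\ge M-1$ for RBKI and $\tau\ge M/2$ for NysBKI. ∎

## 6. Analysis of the leading constants

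For block size one, the example of Section 5 is asymptotically extremal for both algorithms.

**Theorem 6.1 (Leading constants).** *Let $r=1$. Suppose that $L\to\infty$, $\varepsilon^2L\to0$, and $\log(1/\varepsilon)=o(L)$. Put $n_*=(3L/(16\varepsilon))^{2/3}$. For arbitrary block sizes,*
$$1-o(1)\le\frac{\mathsf T_{\rm NysBKI}}{n_*}\le2^{1/3}+o(1),\qquad1-o(1)\le\frac{\mathsf T_{\rm RBKI}}{2n_*}\le2^{1/3}+o(1).$$
*If $k=1$, both ratios tend to one.*

The upper bounds combine two effects. A long run of failed tests implies that the earlier Ritz values were well below the top eigenvalue. While that was true, the overlap with the top eigenvector grew exponentially, and this overlap cannot exceed one.

### 6.1. A common description

Normalize $\|A\|=1$. Set $B=A$ for RBKI and $B=A^{1/2}$ for NysBKI. Put $W=BB^*$ and $\mathcal K_i=\mathcal K_i(B)$. *Stage $i$* means step $2i$ of RBKI or step $i$ of NysBKI.

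At stage $i$, take the leading triplet and the vector $f$ from Lemma 4.2. Then $\mu_i=\sigma^2$ is the largest Ritz value of $W$ on $\mathcal K_i$. When $f\neq0$, define
$$\rho_i=\|Wu-\mu_iu\|=\sigma\|f\|,\qquad a_i=f^*Wf/\|f\|^2\in[0,1].$$
The residual formulas become
$$\mu_i\operatorname{res}_i^2=\rho_i^2\quad\text{(RBKI)},\qquad\mu_i\operatorname{res}_i^2=2a_i\rho_i^2\quad\text{(NysBKI)}.\tag{6.1}$$
Let $\omega_i=\|\Pi_{\mathcal K_i}u_1\|$. The vector $B\Omega\Omega_1^\dagger\in\mathcal K_1$ shows that $\omega_1\ge(1+\kappa^2)^{-1/2}\ge e^{-\ell}$.

**Lemma 6.2 (Growth of the overlap).** *For $i<j$,*
$$\omega_j\ge\tfrac12\exp\bigl(2(j-i)\sqrt{1-\mu_j}\bigr)\,\omega_i.$$

*Proof.* Let $y=\Pi_{\mathcal K_i}u_1/\omega_i$ and $z=T_{j-i}(2W/\mu_j-I)y\in\mathcal K_j$. The vector $z$ is unchanged if we replace $W$ by its compression to $\mathcal K_j$, whose spectrum lies in $[0,\mu_j]$. Hence $\|z\|\le1$, and
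$$\omega_j\ge u_1^*z=T_{j-i}(2/\mu_j-1)\,\omega_i.$$
Finish with $\operatorname{arcosh}(2/\mu-1)=2\operatorname{artanh}\sqrt{1-\mu}\ge2\sqrt{1-\mu}$. ∎

### 6.2. Average progress

**Lemma 6.3 (Progress over many stages).** *Suppose that every test through stage $j$ fails. Let $i<j$ and $p=j-i$. Then*
$$\mu_j-\mu_i\ge2p\mu_i\varepsilon^2.\tag{6.2}$$
*If $k=1$, we also have*
$$\mu_j-\mu_i\ge4p\mu_i\varepsilon^2\bigl(e^{-\ell-3}\varepsilon\sqrt{\mu_i}\bigr)^{1/p}.\tag{6.3}$$

*Proof.* Write $d_t=\mu_{t+1}-\mu_t$. For RBKI, (6.2) follows from Lemma 4.3. For NysBKI, compress $W$ to $\operatorname{span}\{u,f\}\subset\mathcal K_{t+1}$. The largest eigenvalue of this $2\times2$ matrix is at most $\mu_{t+1}\le1$, so $d_t(1-a_t)\ge\rho_t^2$. By (6.1),
$$\mu_t\operatorname{res}_t^2\le2a_t(1-a_t)d_t\le d_t/2.$$
Summing over $t$ gives (6.2).

Now let $k=1$. Since $\rho_j>0$, the Lanczos process for $W$ runs through stage $j+1$. Let $\xi$ be its unit starting vector. Denote its diagonal entries by $\alpha_t$ and its off-diagonal entries by $\beta_t>0$, and note that $a_t=\alpha_{t+1}$.

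Let $\chi_t$ be the characteristic polynomial of the $t\times t$ Lanczos matrix, and let $y^{(t)}$ be its top unit eigenvector. We use the classical formulas [Par98, Ch. 7]
$$\rho_t^2=\beta_t^2\bigl(y^{(t)}_t\bigr)^2=-\frac{\chi_{t+1}(\mu_t)}{\chi_t'(\mu_t)},\qquad\chi_t'(\mu_t)=\frac{\beta_1\cdots\beta_{t-1}}{|y^{(t)}_1y^{(t)}_t|}.\tag{6.4}$$
By interlacing, every root of $\chi_{t+1}$ other than $\mu_{t+1}$ lies below $\mu_t$. Therefore $-\chi_{t+1}(\mu_t)\le d_t\chi_{t+1}'(\mu_{t+1})$. Insert this bound into (6.4) and multiply. The derivatives telescope, leaving
$$\prod_{t=i}^{j-1}\rho_t^2\le\frac1{|y_1^{(j)}y_j^{(j)}|}\prod_{t=i}^{j-1}d_t\beta_t.\tag{6.5}$$

We bound the two entries in the denominator. First, $|y_j^{(j)}|\ge\rho_j\ge\varepsilon\sqrt{\mu_i/2}$. Second, the polynomial $\psi(x)=\chi_j(x)/(x-\mu_j)$ is positive and nondecreasing on $[\mu_j,1]$, so
$$\psi(\mu_j)|y_1^{(j)}|=\|\psi(W)\xi\|\ge\psi(1)\omega_1\ge\psi(\mu_j)e^{-\ell}.$$

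Next, we bound the Lanczos coefficients. The principal submatrix on indices $i,\dots,j$ has spectrum in $[0,1]$. Testing it on the constant and alternating vectors gives
$$\sum_{t=i}^j\alpha_t+2\sum_{t=i}^{j-1}\beta_t\le p+1,\qquad2\sum_{t=i}^{j-1}\beta_t\le\sum_{t=i}^j\alpha_t.$$
The arithmetic–geometric mean inequality now yields
$$\prod_{t=i}^{j-1}4\beta_t\le(1+1/p)^p\le e,\qquad\prod_{t=i}^{j-1}(2\alpha_{t+1})(4\beta_t)\le(1+1/p)^{2p}\le e^2.$$
Use the first estimate for RBKI and the second for NysBKI. In either case, (6.1) and (6.5) imply
$$\prod_{t=i}^{j-1}d_t\ge(4\mu_i\varepsilon^2)^p\,e^{-\ell-3}\varepsilon\sqrt{\mu_i}.$$
Another application of the mean inequality proves (6.3). ∎

### 6.3. Proof of Theorem 6.1

**Lower bounds.** Fix $\eta\in(0,1)$. Set $h=(1+\eta)\varepsilon^2/2$, and let $M$ be the largest even integer not exceeding $2(1-\eta)n_*$. Then $hM\to0$, and
$$F\le(1+o(1))(1+\eta)^{1/2}(1-\eta)^{3/2}L\le(1-\eta+o(1))L.$$
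The other factors on the left of (5.3) are $e^{o(L)}$, so Proposition 5.3 applies. The right side of (5.4) eventually exceeds $\varepsilon$. With probability $1-o(1)$, the stopping times are thus at least $M-1$ and $M/2$. Let $\eta\downarrow0$.

**Upper bounds.** Put $\gamma=4$ when $k=1$ and $\gamma=2$ otherwise. Fix $\eta>0$ and an integer $S$ with $(1+\eta)(1-1/S)>1$. Set
$$n=\lceil(1+\eta)(4/\gamma)^{1/3}n_*\rceil,\qquad p=\lfloor(n-1)/S\rfloor,\qquad i_s=n-sp\quad(0\le s\le S).$$
The assumption $\varepsilon^2L\to0$ ensures that $p/L\to\infty$. Work on the event $\ell\le L/2+\sqrt L$, and suppose that every test through stage $n$ fails.

Lemma 6.2 with $i=1$ shows that $1-\mu_j\le((\ell+1)/(2p))^2=o(1)$ for $j\ge p+1$. We may therefore apply Lemma 6.3 to the successive intervals between $i_s$ and $n$, obtaining
$$1-\mu_{i_s}\ge(\gamma-o(1))\,sp\,\varepsilon^2,\qquad0\le s\le S-1.$$
Now apply Lemma 6.2 to each interval $[i_{s+1},i_s]$. Since $\omega_n\le1$ and $\omega_{i_S}\ge e^{-\ell}$,
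$$\ell+S\log2\ge(1-o(1))\,2\sqrt\gamma\,\varepsilon p^{3/2}\sum_{s=0}^{S-1}\sqrt s\ge(1-o(1))\,\tfrac43\sqrt\gamma\,\varepsilon\,\bigl(p(S-1)\bigr)^{3/2}.$$
The right side equals $(1-o(1))[(1+\eta)(1-1/S)]^{3/2}L/2$. For large $L$, this contradicts the bound on $\ell$. Hence the algorithm stops by stage $n$.

The excluded event has probability $o(1)$ by (4.3). Equations (4.1) and (4.3) also give $\mathbb E\tau^2=O(n_*^2)$, uniformly in $A$. By Cauchy–Schwarz, the excluded event contributes $o(n_*)$ to $\mathbb E\tau$. Let $\eta\downarrow0$. ∎

## 7. Comparisons

This section examines the same test on a noise matrix, with a different extraction, and with subspace iteration.

### 7.1. Gaussian noise

**Proposition 7.1 (Pure noise).** *Fix $r\le k$ and $\eta>0$. Let $A$ be an $N\times N$ Gaussian matrix independent of $\Omega$. For every sufficiently small fixed $\varepsilon$, RBKI satisfies*
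$$\lim_{N\to\infty}\mathbb P\bigl\{\,|\tau\cdot(\varepsilon/\pi)^{2/3}-1|\le\eta\,\bigr\}=1.$$

*Proof.* Scale the entries to have variance $1/(4N)$. Then $\|A\|\to1$, and the symmetrized singular value distribution tends to the semicircle law on $[-1,1]$ [BS10]. Conditioning on $A$ and applying Chebyshev's inequality, we obtain
$$N^{-1}G^*\phi(H)G\to\frac2\pi\int_{-1}^1\phi(x)\,x^2\sqrt{1-x^2}\,dx\cdot I_k$$
in probability for each polynomial $\phi$.

Let $\chi_m$ now denote the monic orthogonal polynomials for this weight, and let $\theta$ be the largest root of $\chi_m$. After normalization, the blocks $\chi_j(H)G$ with $j\le m$ have a Gram matrix tending to the identity. The $k$ leading Ritz vectors in (5.2) therefore approach the top eigenspace of the scalar Jacobi matrix tensored with $I_k$. By (6.4), each of their residuals tends to $R_m>0$, where $R_m^2=-2\chi_{m+1}(\theta)/\chi_m'(\theta)$.

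Orthogonality of the $U_j$ shows that
$$\chi_m=\frac{U_{m+1}}{2^{m+1}x}\quad(m\text{ even}),\qquad\chi_m=\frac{U_{m+2}+\frac{m+3}{m+1}U_m}{2^{m+2}x^2}\quad(m\text{ odd}).$$
Write $\theta=\cos t$ and $n=m+2$. For even $m$, we have $t=\pi/n$, and substitution gives $R_m^2=\sin^2t/n$.

For odd $m$, the root equation is $\tan(nt)=\tan(t)/n$, and interlacing gives $\pi/(n+1)<t<\pi/(n-1)$. Hence $nt=\pi+O(n^{-2})$. It follows that $2^{m+2}\chi_{m+1}(\theta)\to-1$ and $2^{m+2}\chi_m'(\theta)\sim2n/t^2$.

In both cases, $R_m\sim\pi m^{-3/2}$. For fixed $\varepsilon$, the claim involves only finitely many steps, so it follows from the convergence of the residuals. ∎

### 7.2. A different extraction

The next statement uses classical Chebyshev filtering [Rut69], and we claim no novelty for the method. It shows that the Krylov space contains acceptable triplets at the $\varepsilon^{-1/2}$ scale.

Let $\Omega'$ consist of the first $r$ columns of $\Omega$, and let $\kappa',\ell'$ be the associated quantities. For even $m$, put
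$$\Delta=\varepsilon/20,\qquad t=\sigma_r(\hat A_m)/(1+\Delta),\qquad\phi(x)=T_{m-1}(x/t),\qquad Y=\phi(A)\Omega'.$$
Here $\hat A_m$ is the RBKI approximation, and $x^{2j+1}$ acts as $(AA^*)^jA$. Since $\operatorname{range}Y\subset\mathcal K_{m/2}$, testing $\Pi_YA$ requires no multiplications beyond those needed to test $\hat A_m$.

**Proposition 7.2 (Filtered extraction).** *Let $\operatorname{rank}A\ge r$ and $0<\varepsilon\le1$. If $m$ is even and $m\ge C(\ell'+\log(2/\varepsilon))/\sqrt\varepsilon$, then all $r$ triplets of $\Pi_YA$ have residual at most $\varepsilon\|A\|$. Moreover, $\sigma_l(\Pi_YA)\ge(1-\varepsilon)\sigma_l$ for $l\le r$.*

*Proof.* Normalize $\|A\|=1$, and use singular coordinates, so that $A=\Sigma=\operatorname{diag}(\Sigma_1,\Sigma_2)$. Lemma 4.4, applied to $\Omega'$, gives $1+\Delta\le\sigma_r/t\le(1+\Delta)^2$. The range of $Y$ consists of the vectors
$$y(c)=(c;Zc),\qquad Z=\phi(\Sigma_2)\,\Omega_2'(\Omega_1')^{-1}\phi(\Sigma_1)^{-1}.$$
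Call an index $p$ *high* if $\sigma_p>(1+\Delta)\sigma_r$, *low* if $\sigma_p<t$, and *middle* otherwise. The submatrix of low rows of $Z$ has norm at most $\kappa'/\phi(\sigma_r)$. The submatrix of high columns has norm at most $\kappa'\phi(\sigma_r)/\phi((1+\Delta)\sigma_r)$. Both quantities are at most $2\kappa'e^{-cm\sqrt\Delta}\le\Delta$.

A right singular vector has the form $v=\Sigma y$ with $y=y(c)$ and $\|\Sigma y\|=1$. Its residual is the distance from $\Sigma^2y$ to $\operatorname{range}Y$. Let $d$ be the high part of $(\Sigma_1^2-\sigma_r^2)c$, so that $\|d\|\le1$. The vector $\Sigma^2y-\sigma_r^2y-y(d)$ is a sum of three terms:

- the middle part of $(\Sigma^2-\sigma_r^2)y$, with norm at most $5\Delta$;
- the low part of the same vector, with norm at most $\sigma_r^2\Delta\|c\|\le\Delta$;
- the vector $(0;-Zd)$, with norm at most $\Delta$.

The residual is therefore at most $7\Delta\le\varepsilon$.

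Last, restrict $c$ to the first $l$ coordinates. If $l$ is high, then $\|\Sigma y\|\ge\sigma_l\|y\|/(1+\Delta)$. Otherwise, $\|\Sigma y\|\ge t(1-\Delta)\|y\|\ge(1-4\Delta)\sigma_l\|y\|$. Apply the minimax principle. ∎

For example, take $r=1$, $k\le\sqrt N$, and $\varepsilon=N^{-1/10}$. Up to logarithms, the filtered triplets pass by step $N^{1/20}$ with high probability. On the matrix of Theorem 5.1, RBKI continues for at least order $N^{1/15}$ steps.

### 7.3. Subspace iteration

**Proposition 7.3 (RSI).** *For $r=1$, RSI with the test (2.1) satisfies $\tau\le2+2\sqrt\ell/\varepsilon$.*

*Proof.* Normalize $\|A\|=1$. RSI starts from $\mathcal X_1=\operatorname{range}(A\Omega)$, and it obtains $\mathcal X_m$ by applying $A^*$ or $A$ to $\mathcal X_{m-1}$. The norm of this restricted map is $\theta_m=\|\hat A_m\|$. The proof of Lemma 4.3 applies, so $\theta_m^2\le1-(\tau-m)\varepsilon^2$ for $2\le m\le\tau$.

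Step $m$ multiplies the overlap with the leading singular vector by at least $1/\theta_m$. The overlap starts at or above $e^{-\ell}$ and never exceeds one. Hence
$$2\ell\ge\sum_{m=2}^\tau\log\theta_m^{-2}\ge(\tau-2)^2\varepsilon^2/2.\qquad∎$$

Thus, for $r=1$ and the tolerances covered by Theorem 5.1, the worst-case improvement of RBKI over RSI is less than quadratic in $1/\varepsilon$.

## 8. Conclusion

For a fixed number of triplets, large $N/k$, and $(k/N)^{1/5}\le\varepsilon\le1$, the residual-based versions of RBKI and NysBKI need $\Theta(\min\{\varepsilon^{-2},(L/\varepsilon)^{2/3}\})$ multiplications in the worst case. No sharper analysis can give them the $\varepsilon^{-1/2}$ rate of the gapless error bounds, although a different extraction does recover that rate. For a single starting vector, in the regime of Theorem 6.1, the worst-case Nyström speedup is asymptotically two.

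These results concern matrices without a useful gap, and they are consistent with the exponential convergence that a gap provides. We have not determined the constant within the factor $2^{1/3}$ for $k\ge2$, the optimal dependence on a growing rank $r$, or the worst case for smaller tolerances.

## Appendix A. Proof of Lemma 5.2

The solution of $Jz=e_1$ vanishes at odd indices. It satisfies $z_2=1/b_1$ and $z_{i+1}=-(b_{i-1}/b_i)z_{i-1}$ for odd $i\ge3$. The $b_i$ increase, so
$$2\sum_pw_p/x_p^2=\|z\|^2\le\frac M{2b_1^2}\le4M.$$

For the second claim, put $s_i=\sqrt{4h(M-i)}$, so that $4b_i^2=1-s_i^2$. Let $J_n$ be the leading $n\times n$ submatrix of $J$, and set $P_n(x)=2^n\det(xI-J_n)$. The recurrence $P_{n+1}=2xP_n-P_{n-1}+s_n^2P_{n-1}$ gives
$$P_n=U_n+\sum_{i=1}^{n-1}s_i^2\,U_{n-1-i}\,P_{i-1}.$$
Since $|U_j(x)|\le U_j(1)$ on $[-1,1]$, induction shows that $|P_n(x)|\le P_n(1)$ on this interval. This positivity argument is standard; compare [Szw92].

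To estimate $P_n(1)$, expand the determinant from the opposite corner. Let $Q_i$ be the trailing principal minor of order $i$ in $2(I-J_n)$, and let $R_i=Q_i/Q_{i-1}$. Put $t_0=0$ and $t_i=s_{n-i}$ for $1\le i<n$. The $t_i$ increase, and
$$R_1=2,\qquad R_{i+1}=2-\frac{1-t_i^2}{R_i}\ge1.$$
We claim that $R_i\le1+t_{i-1}+1/i$. This holds for $i=1$. If it holds for $i$, then $R_i\le1+t_i+1/i$, and
$$R_{i+1}-1-t_i\le\frac{(1-t_i)/i}{1+t_i+1/i}\le\frac1{i+1}.$$
Multiplying the bounds $R_i\le(1+t_{i-1})(1+1/i)$ gives $P_n(1)\le(n+1)\prod_{i<n}(1+s_i)$.

Finally, $\pi_n=P_n/\prod_{i\le n}\sqrt{1-s_i^2}$. Therefore
$$\frac1{w_p}=\sum_{n=0}^{M-1}\pi_n(x_p)^2\le M^3\prod_{i<M}\frac{1+s_i}{1-s_i}=M^3\exp\Bigl(2\sum_{i<M}\operatorname{artanh}s_i\Bigr).$$
The estimates $\operatorname{artanh}s_i\le s_i/(1-4hM)$ and $\sum_{i<M}s_i\le\frac43\sqrt h\,M^{3/2}$ complete the proof. ∎
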